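# Circuit and conditional lower bounds for updating the Graphical Traveling Salesman Problem with release dates on paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Graphical Traveling Salesman Problem with release dates (GTSP-rd), a salesman makes repeated trips from a depot, and no item may leave before its release date. On a path with $n$ customers, Clementino and de Freitas minimize the completion time in $O(n)$ time when the depot is an extremity and in $O(n^2)$ time when it is anywhere. We ask whether work can be saved when an instance is solved again after a small change. For every $\varepsilon>0$, we construct paths on which at most $n$ changes to the length of a single edge cost $\Omega(n^{2-\varepsilon})$ and $\Omega(n^{3-\varepsilon})$ operations, respectively. These bounds are unconditional for stable monotone circuits, a model of dynamic programming in which the two upper bounds also hold. For unrestricted algorithms, we obtain the same exponents under either the Strong Exponential Time Hypothesis or the hyperclique hypothesis. The conditional bounds extend to the total distance objective if the deadline may change too.

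## 1 Introduction

The GTSP-rd models a delivery service whose goods reach the depot over time. At each return, the salesman can leave with the available items or wait for more. The usual objectives are the completion time, GTSP-rd (time), and the distance traveled under a deadline, GTSP-rd (distance).

Archetti, Feillet and Speranza [5] solved both versions on paths in $O(n^3)$ time. Reyes, Erera and Savelsbergh [13] gave $O(n^2)$ algorithms for a depot at an extremity. The time version is also a batch scheduling problem with two job families, covered by the dynamic program of Yuan et al. [14]. Clementino and de Freitas [7] improved the bounds to $O(n)$ at an extremity and $O(n^2)$ in general, with an extra factor $\log\log n$ for the distance.

Travel times change, and one may hope to update an optimum faster than it can be recomputed. This is possible for some other quadratic dynamic programs. For dynamic time warping, Bringmann et al. [6] achieve about $n^{1.5}$ time per update and prove a matching conditional lower bound. That work, and the dynamic lower bounds of [1, 2], are the closest in spirit to ours. We know of no earlier lower bound for updating the GTSP-rd.

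In this work, we show in two senses that running the algorithms of [7] again is essentially optimal, even if only one edge changes and all changes are known in advance.

- **Without any hypothesis**, this holds for GTSP-rd (time) in the model of stable monotone circuits. These are computations with operations such as $\min$, $\max$ and $+$. They may be tailored to the instance at no cost, but must remain correct under sufficiently small delays of the release dates.
- **For unrestricted algorithms**, it holds under either the Strong Exponential Time Hypothesis (SETH) or the hyperclique hypothesis. This covers both objectives, provided that for the distance the deadline changes along with the edge.

Section 2 defines the problem and the model. Section 3 gives the tools for paths. Section 4 treats a depot on an extremity, Section 5 treats the general case, and Section 6 concludes.

## 2 The GTSP-rd with a changing edge

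The input is a path with positive edge lengths, a depot, and $n$ customers. Customer $i$ has release date $r_i\ge0$ and lies at distance $\tau_i$ from the depot. Let $d\in\{1,2\}$ be the number of sides of the depot. If $d=1$, the only side is called left.

A *route* leaves the depot on one side, delivers to some of the customers it visits, and returns. It cannot leave before their release dates or before the previous route returns. GTSP-rd (time) minimizes the last return time. GTSP-rd (distance) minimizes the total length subject to a deadline, or reports that the deadline cannot be met.

In the **scenario problem** we are given a path, one edge $e$, and at most $n$ scenarios. A scenario specifies the length of $e$ and, for the distance objective, a deadline. The task is to find the optimum in every scenario. A dynamic algorithm with preprocessing cost $p(n)$ and amortized update cost $u(n)$ does this at cost $O(p(n)+n\,u(n))$. This remains true if it supports only increases, or only decreases, of the length of $e$.

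A **monotone circuit** is a straight-line program whose inputs are the release dates and arbitrary real constants. Each gate applies a continuous non-decreasing function to two earlier values. The circuit is **stable** for a given scenario problem if, for some $\eta>0$, it outputs the optimal completion times of all scenarios whenever each release date is delayed by an amount in $[0,\eta]$.

This extends the usual model of pure dynamic programming [10], since the circuit may depend on the instance in any way. For example, terms of a recurrence that are strictly worse than others can be discarded for free. The model does not cover algorithms that break ties by branching.

We use two hypotheses, only for the conditional results.

- **SETH** [9]: there is no $\gamma>0$ such that, for every $\kappa$, $\kappa$-SAT with $\ell$ variables is solvable in $O(2^{(1-\gamma)\ell})$ time.
- **Hyperclique hypothesis** [11]: for all $\nu>\kappa\ge3$ and $\gamma>0$, a clique on $\nu$ vertices in a $\kappa$-uniform hypergraph on $B$ vertices cannot be detected in $O(B^{\nu-\gamma})$ time.

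The recent preprint [15], which we have not verified, announces a subexponential algorithm for the TSP. Such an algorithm for general instances would refute SETH. We therefore state the conditional results as explicit reductions. The circuit bounds do not depend on either hypothesis.

## 3 GTSP-rd on paths

Table 1 compares the known bounds with ours.

| Path | Recomputing, time [7] | Recomputing, distance [7] | Lower bound |
|---|---|---|---|
| Depot at extremity | $O(n)$ | $O(n\log\log n)$ | $n^{1-\varepsilon}$ |
| General case | $O(n^2)$ | $O(n^2\log\log n)$ | $n^{2-\varepsilon}$ |

*Table 1. Average cost per scenario, preprocessing included. The lower bounds are unconditional for stable circuits (time) and conditional for unrestricted algorithms (both objectives).*

Number the customers of each side by decreasing distance, and put $\bar r_i=\max(r_1,\dots,r_i)$. We recall a standard normal form.

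**Lemma 1** ([5, 13]). *Without increasing either objective, any solution can be made non-interlacing: on each side the routes serve consecutive intervals in order, and the route serving $j+1,\dots,i$ has length $2\tau_{j+1}$ and leaves no earlier than $\bar r_i$.*

*Proof.* Serve each customer by the last route that visits it. This only postpones deliveries. A route visiting $i$ also visits $i+1$, so customers are now served in order. Delete empty routes and shorten the others. ∎

From now on all solutions are non-interlacing. We first check that the method of [7] fits the circuit model.

**Proposition 2.** *Every scenario problem has a stable circuit with $O(n^d)$ gates per scenario, using only $\min$, $\max$ and $+$.*

*Proof.* Fix a scenario, and compute the $\bar r_i$ with $O(n)$ gates. Let $c(i,j)$ be the optimum for the first $i$ left and the first $j$ right customers. It is the smaller of
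$$L(i,j)=\min_{0\le w<i}\{\max(c(w,j),\bar r_i)+2\tau_{w+1}\}$$
and the corresponding expression for the right side.

In the undelayed instance, let $k$ be the largest $w<i$ with $c(w,j)\le\bar r_i$, or $0$ if there is none. The terms with $w<k$ are strictly larger than term $k$. For $w>k$ we have $c(w,j)>\bar r_i$. By continuity, under small delays,
$$L(i,j)=\min\Big\{\max(c(k,j),\bar r_i)+2\tau_{k+1},\ \min_{k<w<i}\{c(w,j)+2\tau_{w+1}\}\Big\}.$$
For fixed $j$, the index $k$ is non-decreasing in $i$, so the inner minimum ranges over a sliding window. A queue made of two stacks with running minima evaluates it with amortized $O(1)$ $\min$ operations, in an order that does not depend on the values. The right side is symmetric. ∎

In our constructions, release dates increase strictly with the index on each side. A route *closes* with the highest-numbered customer it serves. If it closes with $i$, the next route on that side has length $f_i=2\tau_{i+1}$. We call $f_i$ the *follow-up* of $i$. The first route has length $f_0$, and the last customer has follow-up $0$. Any strictly decreasing sequence of follow-ups ending in $0$ defines a side.

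We arrange the customers in *rounds* $1,\dots,R$, with at least one customer on each side in each round. A customer has a *slot* $\sigma\in\{0,\dots,d-1\}$, an *offset* $o$ and a *gain* $g$. We require the following.

> **Order condition.** Within one round and side, the pairs $(\sigma,o)$ are distinct, and the gain increases strictly with their lexicographic order.

Each side also has an initial gain $g_0$, regarded as belonging to round $0$. Let $E$ be a positive integer at least three times the absolute value of every offset and gain. Define
$$\Delta=(2R+6)E,\quad P_\rho=(R+2-\rho)\Delta,\quad T_1=\Delta,\quad T_{\rho+1}=T_\rho+dP_\rho,\quad T=T_{R+2}.$$
A customer of round $\rho$ gets release date $T_\rho+\sigma P_\rho+o$ and follow-up $P_{\rho+1}-g$. Set $f_0=P_1-g_0$. A final round $R+1$ has one customer per side, with offset $-E$ and follow-up $0$, in slot $0$ on the left and slot $1$ on the right. Release dates increase and follow-ups decrease, so this defines a path.

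A solution is *regular* if it consists, for $\rho=1,\dots,R+1$ in order, of one route per side closing in round $\rho$, and the first route of each round closes in slot $0$.

**Lemma 3.** *Every solution that ends by $T+E$ is regular.*

*Proof.* Put $e_\rho=(2(R+1-\rho)+1)E$. Suppose an initial part of the solution ends by $T_{\rho+1}+e_\rho$, and its last route on each side closes in round $\rho$. For $\rho=R+1$, the whole solution is such a part.

Take on each side the first route that closes in round $\rho$. These $d$ routes leave no earlier than $T_\rho-E$, and each has length at least $P_\rho-E$. So the time from the first of these departures to the end of the part exceeds $d(P_\rho-E)$ by at most
$$e_\rho+3E<\Delta-E.$$
Every route has length at least $\Delta-E$, so no other route runs in this period. Each of the $d$ routes takes its length from round $\rho-1$, because an earlier round would raise the bound on its length by at least $\Delta$.

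The first of them leaves by $T_\rho+e_\rho+2E=T_\rho+e_{\rho-1}$, which is too early for slot $1$. Remove the $d$ routes and continue with $\rho-1$. After round $1$, no route remains. ∎

In a regular solution, let $o_k$ be the offset of the customer closing route $k$. Let $b_k$ be the gain that route $k$ *inherits*: the gain of the customer closing the previous route on its side, or $g_0$. In round $\rho$, its length is $P_\rho-b_k$.

The earliest completion time is the maximum, over all routes, of the route's release date plus the total length from that route on. It therefore equals $T+\max_kC_k$, where
$$C_k=o_k-\sum_{j\ge k}b_j. \tag{1}$$
The one exception is a route that is second in its round $\rho$ but closes in slot $0$, whose term is smaller by $P_\rho$. The terms of the final round are always negative.

## 4 Special case: depot on an extremity

We build a sequence of rounds, the *core*, in which every optimal solution follows a linear recurrence. The results of this section concern $d=1$. We write the proofs for both values of $d$, since Section 5 reuses them.

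Fix an even constant $K\ge6$ and a set $\mathcal Z$ of $N=2^m$ non-negative integers. The core has positions $1,\dots,K$, with $d$ consecutive positions per round. If $d=2$, odd positions are on the left in slot $0$, and even positions are on the right in slot $1$.

Position $k$ has a finite set $V_k$ of *values*, with $V_1=\mathcal Z$. For each $x\in V_k$ there is a customer with
$$\text{offset } x\qquad\text{and}\qquad\text{gain }\ \frac{x}{\min(k+d,K)}.$$
The order condition holds.

Let $e$ be the edge between the first two left customers of the core. There is one scenario for each $y\in\mathcal Z$, in which $e$ is lengthened by $y/2$. This subtracts $y$ from the initial left gain and from the gains of all left customers before the core. Before this change, the initial gains are $0$. We choose one $E$ that is valid in all scenarios, and set
$$D_y=T+y/K\le T+E.$$

Number the core routes $1,\dots,K$ and the final routes $K+1,\dots,K+d$. If $d=1$, no round precedes the core, so $e$ is the outermost edge and $b_1=-y$. If $d=2$, Section 5 supplies preceding rounds with two properties.

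- **(S1)** In every regular solution, $b_1=2v'-y$ and $b_2=-v''$ for some $v',v''\in\mathcal Z$. If the solution ends by $D_y$, then $v'\le v''$.
- **(S2)** For every $v\in\mathcal Z$, the preceding routes can be chosen so that $v'=v''=v$ and their terms (1) are at most $y/K$, whichever customers close the core routes.

Let $z=(y,u)$ if $d=1$, and $z=(y,u,v)$ if $d=2$. Define linear forms $\lambda_k(z)$ as follows. The first $d+1$ are
$$u,\ u+y\quad(d=1),\qquad\qquad u,\ u+y-2v,\ u+y-v\quad(d=2),$$
and the others are given by
$$\lambda_{k+1}=\lambda_k-\lambda_{k-d}/k\qquad(k>d). \tag{2}$$
For $k\le K$, the form $K!\,\lambda_k$ has integer coefficients.

**Lemma 4.** *Any $d+1$ consecutive forms are linearly independent. If $z\ne0$, then $\lambda_k(z)=0$ for at most three indices $k$.*

*Proof.* The first $d+1$ forms are independent, and (2) can be run backwards. This proves the first claim.

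Write $x_k=\lambda_k(z)$, and assume $y\ge0$ by symmetry. Induction with (2) gives
$$k\,x_{k+1}=y+x_k+\dots+x_{k-d+1}\qquad(k\ge d).$$
Hence after $d$ consecutive non-negative terms, all terms are positive. Indeed, if those terms and $y$ all vanished, there would be $d+1$ consecutive zeros, forcing $z=0$. This settles $d=1$.

For $d=2$, let $k$ be the first zero and $j$ the first later index with $x_j\ge0$. If either does not exist, or if $j=k+1$, we are done. Otherwise $x_{j-2}\le0$, and (2) gives $x_{j+1}\ge0$. All zeros then lie in $\{k,j,j+1\}$. ∎

**Lemma 5.** *Consider a regular solution in scenario $y$ whose core routes close with values $x_1,\dots,x_K$. If $d=2$, assume $v'\le v''$. Then $C_k\le y/K$ for all $1\le k\le K$ if and only if $x_k=\lambda_k(z)$ for all these $k$, where $u=x_1$ and, if $d=2$, $v=v'=v''$. In that case all these $C_k$ equal $y/K$.*

*Proof.* The gain $b_j$ occurs in $\min(j,K)$ of the terms $C_1,\dots,C_K$. For $j>d$ we have $\min(j,K)\,b_j=x_{j-d}$. So the values cancel in the sum:
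$$\sum_{k=1}^KC_k=-\sum_{j=1}^d j\,b_j=\begin{cases}y,&d=1,\\ y+2(v''-v'),&d=2.\end{cases}$$
All terms are therefore at most $y/K$ exactly when they are all equal and, if $d=2$, $v'=v''$. Finally, $C_{k+1}=C_k$ means $x_{k+1}=x_k-b_k$, which is the definition of the forms. ∎

### 4.1 Stable circuits for GTSP-rd (time)

We first turn a monotone circuit into a Boolean one. This is a local version of a standard step for tropical circuits [10].

**Lemma 6.** *Fix a monotone circuit with $S$ gates and an input for it. Given a set $X$ of customers, delay those outside $X$ by $\eta$. For all sufficiently small $\eta>0$, a monotone Boolean circuit with at most $S$ gates decides from $X$ which outputs keep their values.*

*Proof.* Let a gate $G$ have undelayed arguments $(a,b)$. If $G(a+\alpha,b+\beta)=G(a,b)$ for some $\alpha,\beta\ge0$, the same holds for all smaller non-negative pairs. So for small $\alpha,\beta\ge0$, whether equality holds depends only on which of $\alpha,\beta$ are zero, and it does so monotonically.

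By continuity, all changes in the circuit are this small when $\eta$ is small. Whether a gate keeps its value is then an AND, an OR, a copy or a constant function of whether its arguments do. ∎

The next lemma is an application of Razborov's approximation method [12]. Its use for families with small intersections goes back to Andreev [4] and to Alon and Boppana [3]. We prove it with the parameters that we need.

**Lemma 7.** *Fix $K\ge6$. Let $\mathcal F$ consist of $M$ sets of size $K$, any two sharing at most three elements. A monotone Boolean circuit deciding whether $X$ contains a member of $\mathcal F$ has $\Omega(M^{1-19/(K-3)})$ gates.*

*Proof.* Put $p=(2M)^{-1/(K-3)}$, $h=\lceil2p^{-3}\ln M\rceil$ and $\Gamma=10h^3$. A *sunflower* is a family of $h$ sets whose pairwise intersections all equal one set, its kernel. By [8], any family of more than $s!(h-1)^s$ sets of size $s$ contains one. So a sunflower-free family of sets of size at most three has at most $\Gamma$ members.

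We attach such a family to each node of the circuit. A family *accepts* $X$ if one of its members is contained in $X$. Variables and constants are represented exactly. At an OR gate, take the union of the two families. At an AND gate, take all pairwise unions of their members. Then discard the sets with more than three elements, and replace sunflowers by their kernels while possible. Each gate makes at most $\Gamma^2$ discards and $\Gamma^2$ replacements.

Only a discard can turn acceptance into rejection, and each discarded set lies in at most one member of $\mathcal F$. If the circuit has $S$ gates and the output family is empty, it follows that $S\Gamma^2\ge M$.

Otherwise, let $Y$ belong to the output family, and let $X$ contain each element independently with probability $p$. Then $Y\subseteq X$ with probability at least $p^3$. Given this event, $X$ contains a member of $\mathcal F$ with probability at most $Mp^{K-3}=1/2$. So the output family wrongly accepts with probability at least $p^3/2\ge1/(4M)$.

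Only a replacement can turn rejection into acceptance. The sets of a sunflower are disjoint outside the kernel, so one replacement does this with probability at most $(1-p^3)^h\le M^{-2}$. Hence $S\Gamma^2\ge M/4$.

In both cases the claim follows from $\Gamma^2=O(M^{18/(K-3)}\log^6M)$. ∎

**Theorem 8.** *For every $\varepsilon>0$ and infinitely many $n$, there is a scenario problem for GTSP-rd (time), with the depot on an extremity and polynomially bounded integer data, whose stable circuits all have $\Omega(n^{2-\varepsilon})$ gates.*

*Proof.* Assume $\varepsilon<1$, and choose $K$ with $57/(K-3)<\varepsilon$. Take $\mathcal Z=\{0,\dots,N-1\}$ and $V_k=\lambda_k(\mathcal Z^{d+1})$. The values are multiples of $1/K!$ of magnitude $O(N)$, so the core has $\Theta(N)$ customers. Multiplying all data by $2(K!)^2$ makes them integers.

For $z\in\mathcal Z^{d+1}$, let $F_z$ contain the customer of value $\lambda_k(z)$ from each position $k$. By Lemma 4, any two of these $N^{d+1}$ sets share at most three customers.

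By Lemmas 3 and 5, together with (S1) and (S2) if $d=2$, the optimum in scenario $y$ is $D_y$. The sets of core customers that close the routes of an optimal solution are exactly the $F_z$ with first coordinate $y$.

Now delay some core customers, by so little that the order of the release dates is unchanged. In every optimal solution, all $K$ core terms equal $y/K$. So the optimum stays at $D_y$ if and only if some $F_z$ with first coordinate $y$ has no delayed customer.

Apply Lemma 6 to a stable circuit with $S$ gates, and take the OR of the $N$ Boolean outputs. The result decides whether the undelayed customers include some $F_z$. By Lemma 7,
$$S+N=\Omega\big(N^{\,d+1-57/(K-3)}\big). \tag{3}$$
For $d=1$ we have $n=\Theta(N)$, and the theorem follows. ∎

### 4.2 Unrestricted algorithms for GTSP-rd (time) and GTSP-rd (distance)

In the problem $\mathrm{CSP}(\kappa,\nu)$, there are $\nu$ variables over $\{0,\dots,B-1\}$, and each set of $\kappa$ variables has a table of allowed assignments. The question is whether some assignment satisfies all tables. Here $\kappa$ and $\nu$ are constants. By adding forbidden values, we may assume that $B$ is a power of two.

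Let $\nu=(d+1)q$ with $q\ge\kappa$. Arrange the variables in *columns* $\xi_0,\dots,\xi_{q-1}$ of $d+1$ variables each. Let $J_1,\dots,J_Q$ be all sets of $\kappa$ columns, and put $K=6Q+6$.

Choose an odd integer $A=O(B)$ greater than $2K!\,|\lambda_k(\xi)|$ for every $k\le K$ and every possible column $\xi$. Encode an assignment as $z=\sum_c\xi_cA^c$. Each coordinate of $z$ then ranges over the same set $\mathcal Z$ of $N=B^q$ integers.

For $k\ge2$, let $V_k$ contain all $x$ such that $K!\,x$ is an integer of magnitude less than $A^q/2$. Such an integer has a unique expansion with $q$ base-$A$ digits in $(-A/2,A/2)$. Digit $c$ of $K!\,\lambda_k(z)$ is $K!\,\lambda_k(\xi_c)$.

One position thus sees only one linear form of each column. To check a table, we make $d+1$ positions agree on a guess. For $1\le t\le Q$, *block* $t$ consists of the positions $5t,\dots,5t+d$. A *label* for this block is an assignment to the columns in $J_t$ that satisfies every table within those columns. If some block has no label, the answer is no. Otherwise, identify the labels of each block with distinct integers in $[0,B^{3\kappa})$. Put
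$$\theta_t=(K!)^{-2}(10B^{3\kappa})^{-t}\qquad(0\le t\le Q).$$

At position $k$ of block $t$, replace the customers by pairs $(x,\omega)$ of a value and a label. Keep a pair only if, for each $c\in J_t$, digit $c$ of $K!\,x$ equals $K!\,\lambda_k(\omega_c)$, where $\omega_c$ is column $c$ of the label. Give it
$$\text{offset }\ x+(d+1)\theta_t\omega\qquad\text{and}\qquad\text{gain }\ \frac{x}{\min(k+d,K)}+\theta_t\omega.$$
Both increase strictly with the lexicographic order of $(x,\omega)$, so the order condition holds.

**Lemma 9.** *Scenario $y$ has a solution ending by $D_y$ if and only if some satisfying assignment is encoded by a vector $z$ with first coordinate $y$.*

*Proof.* For a regular solution, let $C_k^0$ be the term (1) with all label contributions omitted. At core positions outside the blocks, $C_k\le C_k^0$.

The term $C_k$ contains the gains of the positions from $k-d$ on. For $k$ in block $t$, these include all of block $t$ and no earlier block. So
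$$C_k=C_k^0+\theta_t\Big((d+1)\omega_k-\sum_{j\in\text{block }t}\omega_j\Big)-\phi_t, \tag{4}$$
where $\omega_j$ is the label used at position $j$, and $\phi_t$ is the total label gain of the blocks after $t$. By the choice of the scales, $0\le\phi_t\le\theta_t/3$. This also holds for $t=0$.

Suppose a solution ends by $D_y$. It is regular by Lemma 3. Each $C_k^0-y/K$ is a multiple of $\theta_0$, and $C_k\ge C_k^0-\theta_0/3$. Hence $C_k^0\le y/K$ for all $k$. Lemma 5, with (S1) if $d=2$, gives $C_k^0=y/K$ and $x_k=\lambda_k(z)$ for some $z\in\mathcal Z^{d+1}$ with first coordinate $y$.

If the labels of a block were not all equal, the largest would make (4) exceed $y/K$. So each block $t$ uses a single label. On every column of $J_t$, this label and $z$ agree under $d+1$ consecutive forms, so they coincide there by Lemma 4. Every table lies within some $J_t$, so $z$ satisfies all tables.

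Conversely, given a satisfying $z$, use the values $\lambda_k(z)$, take the restrictions of the assignment as labels, and use (S2) if $d=2$. By Lemma 5 and (4), every term is at most $y/K$. ∎

**Theorem 10.** *Let $0<\varepsilon<1$. Suppose that, for either objective, the scenario problem with the depot on an extremity and integer data at most $W$ can be solved in time $n^{2-\varepsilon}(\log W)^{O(1)}$. Then for every $\kappa$ there is $\nu>\kappa$ such that $\mathrm{CSP}(\kappa,\nu)$ can be solved in time $O(B^{(1-\varepsilon/6)\nu})$. In particular, SETH and the hyperclique hypothesis both fail.*

*Proof.* Take $q\ge18\kappa/\varepsilon$. The construction has $n=O(B^{q+3\kappa})$ customers and $N\le n$ scenarios. It can be written down in $B^{q+3\kappa}(\log B)^{O(1)}$ time. After clearing denominators, $\log W=O(\log B)$.

Either objective tells us which scenarios can end by $D_y$; for the distance, we use $D_y$ as the deadline. By Lemma 9, this decides the CSP. With an algorithm of exponent $d+1-\varepsilon$, the total time is
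$$B^{(q+3\kappa)(d+1-\varepsilon)}(\log B)^{O(1)}=O(B^{\nu-\varepsilon q+9\kappa})=O(B^{(1-\varepsilon/6)\nu}).$$

Hyperclique detection is the case in which every table lists the hyperedges. For $\kappa$-SAT with $\ell$ variables, split the variables into $\nu$ groups and take $B=2^{\lceil\ell/\nu\rceil}$. Each clause meets at most $\kappa$ groups, and the saving $\varepsilon/6$ does not depend on $\kappa$. ∎

**Corollary 11.** *For GTSP-rd (time), Theorems 8 and 10 also hold if no distance ever changes and the scenarios arise only by inserting customers, or only by deleting them.*

*Proof.* Instead of lengthening the outermost edge by $y/2$, insert a customer at distance $\tau_1+y/2$, with the release date and the delay of customer $1$. The route serving the farthest such customer can also serve the others and customer $1$, so the optimum is that of scenario $y$. Insert these customers in increasing order of $y$, or delete them in the reverse order. ∎

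## 5 General case

With two sides, the recurrence of the core has a third parameter $v$. It remains to let the salesman choose it, as required by (S1) and (S2). We need $N$ alternatives in which more progress on the left forces less progress on the right, and we can afford only about $N$ customers. The choice will be made one bit at a time, by deciding which side to serve first.

### 5.1 A selector with $O(N\log N)$ customers

The *selector* has $2m$ rounds, and in this section its routes are numbered $1,\dots,4m$. For $0\le w<N$, write
$$w=\sum_{i=1}^m2^{i-1}w_i,\qquad U_i(w)=\lfloor w/2^i\rfloor.$$
In *plan* $w$, round $2i-1$ starts on the left if $w_i=0$ and on the right if $w_i=1$. Even rounds always start on the left.

Each plan has its own customer for each of its routes, so there are $4mN$ customers in all. The slot is $0$ for the first route of a round and $1$ for the second.

Put $H_i=4^{i+1}N^2$. Consider a customer of plan $w$ in round $2i-1$ or $2i$, other than the last round. Let $\chi=1$ on the left and $\chi=-1$ on the right. Let $k'$ be the number of the next route of the plan on the same side. The gain of this customer is
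$$N\,U_i(w)+\chi\,32^{-k'}w+\begin{cases}2H_iw_i&\text{in round }2i-1,\text{ left},\\ -H_iw_i&\text{in round }2i-1,\text{ right},\\ 0&\text{in round }2i.\end{cases} \tag{5}$$
Let $b_j(w)$ be the gain inherited by route $j$ in plan $w$, with $b_1(w)=b_2(w)=0$. The customer closing route $k$ of the plan gets the offset
$$o_k(w)=\sum_{j=k}^{4m}b_j(w). \tag{6}$$

**Lemma 12.** *Rounds $1,\dots,2m-1$ satisfy the order condition. In these rounds, two customers of the same round, side and slot satisfy $|g-g'|\le|o-o'|/16$. In round $2m$, the offsets increase strictly with $w$ on the left and decrease strictly with $w$ on the right.*

*Proof.* Only odd rounds have both slots on one side. In round $2i-1$, the last summand of (5) favors slot $1$ by at least $H_i$. The rest of (5) varies by less than $N^2$, so slot $1$ has the larger gains.

Now take plans $w>w'$ whose customers share a side $\chi$ and a slot in round $2i-1$ or $2i$. They close routes with the same number $k$. For both plans, the offset (6) is the sum of three parts:

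1. The part $\pm H_iw_i+\sum_{c>i}H_cw_c$, where the sign is $+$ in round $2i-1$ and $\chi$ in round $2i$.
2. One and the same sum of terms $N\,U_c(w)$. It is non-decreasing in $w$. Only indices $c\ge i-1$ occur in round $2i-1$, and only $c\ge i$ in round $2i$.
3. The part $w\sum_{j=\max(k,3)}^{4m}\chi_j32^{-j}$, where $\chi_j$ is the side of route $j$ in the plan. Its magnitude is less than $N/31$.

*Case 1: $U_i(w)>U_i(w')$.* Let $c>i$ be the highest bit in which the plans differ. Then
$$o-o'\ge H_c-\sum_{a<c}H_a-N\ge\tfrac23H_c-N\ge16N^2.$$
The last summand of (5) is the same for both customers, so $0<g-g'\le N^2$.

*Case 2: $U_i(w)=U_i(w')$.* In round $2i-1$, the common slot also gives $w_i=w'_i$, so this case cannot occur in round $1$. In round $2i$ we have $w_i\ge w_i'$. In both rounds, the plans use the same sides from route $k$ on, and their second parts are equal. Their first parts differ by $\chi H_i(w_i-w'_i)$. Therefore
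$$\chi(o-o')\ge\tfrac12\,32^{-k}(w-w')>0.$$
In round $2m$ only this case occurs, which proves the last claim. In earlier rounds, $\chi(g-g')=32^{-k'}(w-w')$ with $k'\ge k+1$. This is positive and at most $\chi(o-o')/16$. ∎

We now attach the selector to the core. Let $\zeta_0<\dots<\zeta_{N-1}$ be the elements of $\mathcal Z$. In round $2m$, give the customers of plan $w$ the gain $2\zeta_w$ on the left and $-\zeta_w$ on the right. By Lemma 12, the order condition holds in this round too.

Choose an integer $Z$ such that, in every scenario, $Z/2$ exceeds $(2m+1)y$ plus the largest possible sum of the magnitudes of the gains inherited by the core and final routes. Multiply the gains (5) and the offsets (6) by $32^{4m}Z$, which makes them multiples of $Z$. Then subtract $Z/2$ from every selector offset.

**Lemma 13.** *The selector satisfies (S1) and (S2).*

*Proof.* Take a regular solution. Below, $o_k$ and $b_k$ denote the selector's offsets and inherited gains before scaling, shifting and the change of $e$.

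Call a route *aligned* unless it is second in its round and closes in slot $0$. For an aligned selector route, (1) gives
$$C_k-y/K=32^{4m}Z\Big(o_k-\sum_{j=k}^{4m}b_j\Big)-Z/2+\psi,\qquad|\psi|<Z/2.$$
The first summand is a multiple of $Z$. So $C_k\le y/K$ if and only if
$$o_k\le\sum_{j=k}^{4m}b_j. \tag{7}$$
Every plan $w$ satisfies (7) with equality and passes the gains $2\zeta_w-y$ and $-\zeta_w$ to the core. This proves (S2).

The first assertion of (S1) holds by the choice of the gains in round $2m$. For the second, suppose the solution ends by $D_y$. Even rounds start on the left, since their right customers have slot $1$. So the solution visits the sides in the order of some plan $w$, although it may close its routes with customers of other plans. Define
$$\delta_k=\sum_{j=k}^{4m}\big(b_j-b_j(w)\big),\qquad\delta_{4m+1}=0.$$
By (6) and (7), every aligned route has $o_k\le o_k(w)+\delta_k$.

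By Lemma 12, before round $2m$, the gain of the customer closing route $k$ exceeds the gain in plan $w$ by at most $\max(\delta_k,0)/16$. This also holds for a route that is not aligned, because its customer has a lower slot and hence a smaller gain.

For $k\ge3$, let $k^-$ be the previous route on the side of route $k$. Then $k-3\le k^-<k$, and
$$\delta_{k+1}\ge\delta_k-\max(\delta_{k^-},0)/16.$$
Also $\delta_1=\delta_2=\delta_3$.

Suppose some $\delta_k$ is positive. We claim that $\delta_{k+1}\ge\delta_k/2>0$ from the first such index on. Indeed, the earlier cases of the claim give $\max(\delta_{k^-},0)\le8\delta_k$, and the last display gives the next case. This contradicts $\delta_{4m+1}=0$. Hence all $\delta_k\le0$.

Both routes of round $2m$ are aligned, so their offsets are at most those of plan $w$. Let them close with customers of plan $w'$ on the left and plan $w''$ on the right. By Lemma 12, $w'\le w\le w''$. Thus $v'=\zeta_{w'}\le\zeta_{w''}=v''$. ∎

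### 5.2 Lower bounds for GTSP-rd (time) and GTSP-rd (distance)

**Theorem 14.** *Let $0<\varepsilon<1$, and allow the depot to be anywhere on the path.*

1. *For infinitely many $n$, there is a scenario problem for GTSP-rd (time) with polynomially bounded integer data whose stable circuits all have $\Omega(n^{3-\varepsilon})$ gates.*
2. *If, for either objective, the scenario problem with integer data at most $W$ can be solved in time $n^{3-\varepsilon}(\log W)^{O(1)}$, then the conclusions of Theorem 10 hold. In particular, SETH and the hyperclique hypothesis both fail.*

*Proof.* By Lemma 13, the proofs of Section 4 apply with $d=2$. The selector adds $4N\log_2N$ customers, can be built in $N(\log N)^{O(1)}$ time, and enlarges the numbers by a factor $N^{O(1)}$.

In part 1 we have $n=O(N\log N)$, and the bound follows from (3) because $57/(K-3)<\varepsilon$. In part 2 we still have $n=O(B^{q+3\kappa})$, so the calculation in Theorem 10 is unchanged. ∎

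Stable circuits for the individual scenarios together form a stable circuit for the whole list. So in part 1, some single scenario already needs $\Omega(n^{2-\varepsilon})$ gates. The exponent $2$ of [7] is therefore optimal for stable circuits even when nothing changes.

## 6 Concluding remarks

We studied the cost of solving the GTSP-rd on a path for up to $n$ lengths of one edge. For GTSP-rd (time) and stable circuits, the optimal exponent is $2$ with the depot on an extremity and $3$ in general. Repeating the algorithms of [7] attains both. Under SETH or the hyperclique hypothesis, the same exponents are optimal for all algorithms, and also for GTSP-rd (distance) with changing deadlines.

Two questions remain open. Our bound for the general case changes an edge length, and we do not know whether inserting and deleting customers at fixed positions is equally hard there. Also, the optimal distance is discontinuous in the release dates, so an unconditional bound for that objective needs a different circuit model.
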